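\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{fact}[equation]{Fact}
\newtheorem{observation}[equation]{Observation}
\newtheorem{definition}[equation]{Definition}
\newtheorem{problem}[equation]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Generalized Path Problems with Linear or FIFO Weights\\ Have Polynomial Smoothed Complexity in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

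\begin{document}
\maketitle

\begin{abstract}
In a generalized path problem, each edge of an acyclic graph transforms a vector of $k$ parameters, and one seeks the path with the best final vector. For $k=1$ the problem is easy if the weight functions are linear or monotone (FIFO). For $k=2$ both cases are NP-hard.

We show that, for every fixed $k$, both cases can be solved exactly in polynomial time with high probability after a small random perturbation. In the linear case the coefficients are bounded, may have any signs, and are all perturbed independently. In the FIFO case the weights are arbitrary bounded monotone maps given as black boxes, the objective is monotone, and the perturbation is a translation with independent unimodal coordinates. The main tool for this case is an isolation lemma for arbitrary monotone functions.

We also study preprocessing for linear weights and queries from a bounded box. For fixed $k$, there is a table of polynomial size that never errs and answers each query with high probability. A table that answers all queries has polynomial expected size for $k=1$, but for $k=2$ it can be exponential under every small perturbation.
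\end{abstract}

\section{Introduction}

In many path problems, the effect of an edge depends on the state in which it is entered. The time and charge needed to drive along a road depend on the current time and charge. The outcome of a transaction depends on the current portfolio. Gajjar, Varma, Chatterjee and Radhakrishnan \cite{GVCR21} proposed the following common model.

\begin{definition}
An instance of the Generalized Path Problem consists of a directed acyclic graph $G=(V,E)$ with $m$ edges and special vertices $s,t$, a weight function $w_e:\R^k\to\R^k$ for each edge, and vectors $L,x_0\in\R^k$. The value of an $s$-$t$ path $P=(e_1,\dots,e_r)$ is
\[
\val(P)=L\cdot w_{e_r}(\cdots w_{e_1}(x_0)\cdots).
\]
\end{definition}

\begin{problem}[GPP and PGPP]
GPP asks for a path of maximum value. Its preprocessing version, PGPP, asks for a table from which an optimal path can be read off once $x_0$ is given.
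\end{problem}

As in \cite{GVCR21}, we call affine maps \emph{linear}. We call a map $f$ \emph{FIFO} if $x\le x'$ implies $f(x)\le f(x')$, where vectors are compared coordinatewise.

Scalar GPP ($k=1$) is easy for FIFO weights \cite{D69} and for linear weights \cite{GVCR21}. The applications that motivate the model have several parameters, however, and there the worst case is bad. Linear GPP is NP-hard for $k=2$ \cite{GVCR21}. FIFO GPP with $k=2$ is NP-hard even to approximate. To see this, take a \textsc{Set Partition} instance, let step $i$ add either $(a_i,0)$ or $(0,a_i)$, and let the last edge test whether both coordinates reach half the total.

These reductions need very precise data. We ask whether the hardness survives noise, in the sense of smoothed analysis \cite{ST04}. An adversary chooses an instance, the weights are perturbed at random, and the algorithm must solve the perturbed instance exactly. Let $R,\phi\ge1$. One should think of $1/\phi$ as the size of the noise.

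\begin{definition}[FIFO model]\label{def:fifo}
Each weight is $w_e(x)=f_e(x)+\xi_e$, where $f_e:\R^k\to[-R,R]^k$ is an arbitrary FIFO map. The coordinates of the vectors $\xi_e$ are independent, and each has a unimodal density bounded by $\phi$. In place of $x\mapsto L\cdot x$, the objective is any nondecreasing function $\Lambda:\R^k\to\R\cup\{-\infty\}$. The algorithm receives the $\xi_e$, and black boxes for the $f_e$ and $\Lambda$.
\end{definition}

\begin{definition}[Linear model]\label{def:linear}
Each weight is $w_e(x)=A_ex+b_e$. The entries of all the $A_e$ and $b_e$ are independent, and each has a density that is supported in $[-R,R]$ and bounded by $\phi$. The vectors $L\neq0$ and $x_0\in[-R,R]^k$ are arbitrary.
\end{definition}

In both models, everything that is not random is fixed before the noise is drawn. A \emph{step} is an arithmetic operation or comparison on real numbers, or a call to a black box. We allow parallel edges, and assume that $m\ge2$ and that every vertex and edge lies on an $s$-$t$ path. Throughout, $0<\delta<1$.

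\paragraph{Our Contributions.}
After perturbation, both tractable cases of scalar GPP extend to every fixed dimension.
\begin{enumerate}
\item In the FIFO model, GPP has an algorithm that never returns a wrong path, and that stops within $(kmR\phi/\delta)^{O(k)}$ steps with probability at least $1-\delta$ (Section~\ref{sec:fifo}). No continuity is assumed.
\item The same holds in the linear model (Section~\ref{sec:linear}).
\item In the linear model, PGPP has a table of size $(kmR\phi/\delta)^{O(k)}$ that never errs, and that answers each query in $[-R,R]^k$ with probability at least $1-\delta$. For $k=1$, the table for all of $[-R,R]$ has polynomial expected size (Section~\ref{sec:upper}).
\item For $k=2$ and linear weights, the table for all queries can be exponential under every perturbation of a small constant size (Section~\ref{sec:lower}).
\item In the FIFO model, the exponent must grow linearly with $k$. If the objective need not be monotone, exponentially many steps are needed already for $k=1$ (Section~\ref{sec:hard}).
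\end{enumerate}
For fixed $k$, the first two results give polynomial smoothed complexity in the sense of Beier and V\"ocking \cite{BV06}. They do not bound the expected running time.

The difficulty is that composition can make one edge exponentially more influential than another. The gap between the best and second best paths may then be far smaller than the effect of rounding on a single edge, so rounding the whole instance once does not work. We show that the most influential edge can nevertheless be identified at low precision. We fix that edge, stop rounding on it, and repeat.

\section{Applications and Related Works}

\subsection{Applications to Transportation.}
Scalar FIFO weights describe time-dependent shortest paths. For linear weights, the worst-case table size on $n$ vertices is $n^{\Theta(\log n)}$ \cite{FHS14}, and the upper bound holds without FIFO \cite{GVCR21}.

With several parameters, FIFO weights are the nondecreasing resource extension functions used in vehicle routing and crew scheduling \cite{I08}. Resources that should be small, such as time, are negated. A typical example is a vehicle whose state is its remaining time and charge, on a network where having more of both never hurts. The usual exact method keeps all Pareto-optimal states at every vertex.

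\paragraph{Example: Pareto Sets That Survive Noise.}
Let $G_n$ be the graph on $v_0,\dots,v_n$ with two parallel edges from each $v_{i-1}$ to $v_i$. Give these edges the weights $x/4\pm(1,-1)+\xi_e$, where $\xi_e\in[0,1/10]^2$, and let $x_0=0$. All states lie in $[-3/2,3/2]^2$. After the last step at which two paths differ, one state has the larger first coordinate and the other has the larger second coordinate. Later steps only scale the difference. So all $2^n$ final states are Pareto-optimal, whatever the noise.

\subsection{Applications to Finance.}
In \cite{GVCR21}, trading in $k$ currencies with fixed and proportional fees is modelled by linear weights. Theorem~\ref{thm:linear} applies when all coefficients are noisy. Theorem~\ref{thm:fifo} allows nonlinear returns, caps and volume discounts, provided that holding more of every asset never hurts.

Linear GPP also arises in switched linear systems. Wu and He \cite{WH20} solve it by maintaining the convex hull of the reachable states, which is efficient when the hull has few vertices. They use the same matrices at every step, whereas our edges are perturbed independently.

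\subsection{Smoothed Analysis.}
The closest earlier results concern quantities that \emph{add} along a solution. For paths, this is the case $w_e(x)=x+c_e$. Beier and V\"ocking \cite{BV06} showed that binary problems with linear objectives and constraints have polynomial smoothed complexity if they have pseudo-polynomial algorithms. They combine an isolation lemma, in the spirit of \cite{MVV87}, with rounding at increasing precision. We follow this plan. Their bound on the gap between the two best solutions relies on additivity, and it fails here.

For a fixed number of additive objectives, the expected number of Pareto-optimal solutions is polynomial \cite{RT09,MO12,BR15}. There is a similar bound on the number of breakpoints of additive parametric shortest paths \cite{NKBM06}. In the additive case, these bounds on expectations are stronger than ours. The example above and Theorem~\ref{thm:lower} show that counting arguments of this kind do not extend to compositions with $k\ge2$.

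\section{Algorithm for GPP by Fixing Edges}\label{sec:outer}

This section describes the part of the algorithm that is common to both models. We identify a path with its set of edges. Let $\OPT$ be the optimal value, and let $\OPT_e$ be the best value of an $s$-$t$ path that avoids $e$. A maximum over the empty set is $-\infty$.

An \emph{estimator} takes a precision $\eps$ and a set $D$ of edges contained in some $s$-$t$ path. It returns an $s$-$t$ path $Q(D)\supseteq D$ and numbers
\[
U(D)\ \ge\ \max_{P\supseteq D}\val(P),\qquad\qquad
U(D,e)\ \ge\ \max_{P\supseteq D,\ e\notin P}\val(P)\quad\text{for each } e\notin D .
\]

\begin{definition}\label{def:decisive}
A precision $\eps$ is \emph{decisive} if, for every set $D$ that is contained in all optimal paths, either (a) $U(D,e)<\OPT$ for some $e\notin D$, or (b) $\val(Q(D))\ge U(D)$.
\end{definition}

\begin{algorithm}[ht]
\For{$\eps=1/2,\,1/4,\,1/8,\dots$}{
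  $D\gets\emptyset$, $M\gets-\infty$\;
  \While{some $s$-$t$ path contains $D$}{
    Run the estimator on $(\eps,D)$\;
    \lIf{$\val(Q(D))\ge\max\{M,U(D)\}$}{\Return $Q(D)$}
    \lIf{$D=E$}{go to the next $\eps$}
    Choose $e\notin D$ that minimizes $U(D,e)$\;
    $M\gets\max\{M,U(D,e)\}$, $D\gets D\cup\{e\}$\;
  }
}
\caption{GPP by fixing edges}\label{alg:main}
\end{algorithm}

The stopping test uses the partition of the solutions familiar from Lawler's method \cite{L72}.

\begin{lemma}\label{lem:outer}
Any path returned by Algorithm~\ref{alg:main} is optimal. The algorithm calls the estimator at most $m+1$ times per precision, and stops no later than the first decisive precision.
\end{lemma}

\begin{proof}
A path containing $D$ has value at most $U(D)$. Any other path misses some edge of $D$. The first such edge to be inserted shows that its value is at most $M$. So a returned path is optimal. The bound on calls holds because $D$ grows in every iteration.

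Let $\eps$ be decisive. We claim that $D$ remains contained in all optimal paths, and that $M\le\OPT$. If (b) holds, then $\val(Q(D))\ge U(D)\ge\OPT\ge M$, and the algorithm stops. Otherwise (a) holds, so the chosen edge has $U(D,e)<\OPT$. Every optimal path then contains $e$, which preserves the claim. This can happen at most $m$ times.
\end{proof}

Both of our estimators are dynamic programs of the following form. Number the vertices $0,1,2,\dots$ in topological order, and let the \emph{span} of an edge $(u,v)$ be the open interval between these numbers. Obtain $H$ from $G$ by deleting every edge whose span meets the span of a different edge of $D$. The spans of an $s$-$t$ path are disjoint and cover all but finitely many points between $s$ and $t$. Hence the $s$-$t$ paths of $H$ are exactly those of $G$ that contain $D$. To compute $U(D,e)$, we delete $e$ as well.

Each vertex $v$ of $H$ gets a list $X_v\subseteq\R^k$, with $X_s=\{x_0\}$. An edge $e=(u,v)$ in $D$ sends $w_e(X_u)$ to $v$ exactly. An edge outside $D$ sends a compressed version of this set. The list $X_v$ is the union of what $v$ receives, and the estimate is the best objective value in $X_t$.

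\begin{observation}\label{obs:lists}
If every edge outside $D$ sends at most $K$ points, then all lists have at most $mK$ points. Indeed, an edge of $D$ is the only edge of $H$ that enters its head.
\end{observation}

\section{Algorithm for GPP with FIFO Weights}\label{sec:fifo}

In this section, we prove our first main result.

\begin{theorem}\label{thm:fifo}
In the FIFO model, there is an algorithm that returns only optimal paths and, for every $\delta$, stops within $(kmR\phi/\delta)^{O(k)}$ steps with probability at least $1-\delta$.
\end{theorem}

The key is the following isolation lemma, which does not refer to paths. In our application, $F$ is $\OPT$ and $F_e$ is $\OPT_e$, as functions of the noise. Let $\one_S$ denote the indicator vector of $S$.

\begin{lemma}[Monotone isolation]\label{lem:iso}
Let $|E|=m$. Let $F$ and $F_e$, for $e\in E$, be nondecreasing functions from $\R^E$ to a totally ordered set. Suppose that $F_e\le F$ and that $F_e$ does not depend on coordinate $e$. Let $N\ge2m$ be an integer, and let $\tau$ be uniform in $[0,1]^E$. With probability $1-O(m^7\log N/N)$, every set $S\subseteq E$ satisfies at least one of the following.
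\begin{enumerate}[label=(\alph*),noitemsep]
\item $F_e(\tau+\one_S/N)<F(\tau)$ for some $e\in S$.
\item $F(\tau+\one_S/N)=F(\tau-\one_S/N)$.
\end{enumerate}
\end{lemma}

The conclusion must hold for all $2^m$ sets at once, because the algorithm chooses its sets after seeing the noise. We avoid a union bound by an encoding argument.

\begin{proof}
Condition on the fractional parts of the coordinates of $N\tau$. Then $\tau$ corresponds to a uniform point $z$ of $\{1,\dots,N\}^E$, and adding $\one_S/N$ corresponds to adding $\one_S$. Only the values on the larger grid $\{0,\dots,N+1\}^E$ matter, and only their order. Replace each value by its rank among the distinct values that the $m+1$ functions take on this grid. All values are now positive integers, at most $(m+1)(N+2)^m$.

A \emph{scale} is a power of two between $1$ and $2(m+1)(N+2)^m$. There are $O(m\log N)$ scales. Put $\kappa=1/(2m(m+1))$. To \emph{clip} a number to an interval means to replace it by the nearest point of the interval.

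\paragraph{Cliffs are rare.}
Consider two adjacent grid points that differ in coordinate $i$. The function $F_i$ takes the same value $c$ at both. Call the pair a \emph{cliff at scale $\gamma$} if one of the $m+1$ functions, clipped to $[c-4\gamma,c+4\gamma]$, changes by more than $\kappa\gamma$ between the two points.

Along a line in direction $i$, the number $c$ is constant and each clipped function is nondecreasing. So each function and scale contributes at most $8/\kappa$ cliffs to the line. There are $m(N+2)^{m-1}$ lines. Hence the number of endpoints of cliffs is
\begin{equation}\label{eq:cliffs}
O(m^5\log N)\,(N+2)^{m-1}.
\end{equation}

\paragraph{Two walks for each scale.}
Fix $z$ and a scale $\gamma$, and put $g_e=F(z)-F_e(z)\ge0$. Divide $(\gamma,2\gamma]$ into $m+1$ equal half-open intervals. Let $(\theta,\theta+\frac{\gamma}{m+1}]$ be the first of them that contains no $g_e$, and let
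\[
T=\{e: g_e\le\theta\}.
\]
Walk from $z$ to $z+\one_T$, changing one coordinate at a time in a fixed order of $E$. Walk from $z$ to $z-\one_T$ in the same way. Call $z$ \emph{bad} if, for some $\gamma$, one of these two walks crosses a cliff at scale $\gamma$.

Let a bar denote clipping to $I=[F(z)-3\gamma,F(z)+\gamma]$. Suppose that a walk reaches $h$ after $j$ steps, none of which is a cliff at scale $\gamma$. We claim that each of the $m+1$ functions $\Psi$ satisfies
\begin{equation}\label{eq:drift}
|\overline\Psi(h)-\overline\Psi(z)|\ \le\ j\kappa\gamma\ \le\ \frac{\gamma}{2(m+1)} .
\end{equation}
We use induction on $j$. Suppose that the next step changes coordinate $i\in T$. We have $F(z)-2\gamma\le F_i(z)\le F(z)$. By \eqref{eq:drift}, $\overline{F_i}(h)$ is in the interior of $I$, and so $F_i(h)\in I$. Since $I$ has length $4\gamma$, it is contained in $[F_i(h)-4\gamma,F_i(h)+4\gamma]$. Clipping to a smaller interval cannot increase a difference. So if this step is not a cliff, it changes each $\overline\Psi$ by at most $\kappa\gamma$. This proves the claim.

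\paragraph{Bad points are rare.}
Let $z$ be bad, and let $h$ be the point just before the first cliff at scale $\gamma$ on an offending walk. If $e\in T$ and $e'\notin T$, the choice of $\theta$ gives
\[
\overline{F_e}(z)-\overline{F_{e'}}(z)>\frac{\gamma}{m+1}.
\]
By \eqref{eq:drift}, $F_e(h)>F_{e'}(h)$. Thus $T$ consists of the $|T|$ elements $e$ with the largest values $F_e(h)$.

It follows that $z$ can be recovered from $h$, the size of $T$, the direction of the walk and the number of steps taken. So each endpoint of a cliff accounts for at most $2m^2$ bad points. By \eqref{eq:cliffs} and $N\ge2m$, the fraction of bad points is $O(m^7\log N/N)$.

\paragraph{The other points satisfy the conclusion.}
Suppose that $z$ is not bad. The empty set satisfies (b), so let $S\ne\emptyset$. Put $g=\max_{e\in S}g_e$, and let $\gamma$ be the smallest scale with $\gamma\ge g$. Then $S\subseteq T$. By \eqref{eq:drift}, each clipped function changes by at most $\gamma/4$ between $z$ and $z\pm\one_T$.

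If $g\ge1$, then $g>\gamma/2$. For $e\in S$ with $g_e=g$, we get
\[
\overline{F_e}(z+\one_T)\le F(z)-g+\gamma/4<F(z).
\]
Hence $F_e(z+\one_S)\le F_e(z+\one_T)<F(z)$, which is (a). If $g=0$, then $\gamma=1$. As the values are integers, $F(z+\one_T)=F(z)=F(z-\one_T)$. Monotonicity now gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fifo}]
We first define the estimator. An edge $e\notin D$ rounds each coordinate of $f_e(x)$ up to a multiple of $\eps$, adds $\xi_e$, and discards duplicates. It sends at most $(2R/\eps+2)^k$ points. This defines $U(D)$ and $U(D,e)$. To find $Q(D)$, we run the same program rounding down, store with each point a path that produces it, and return the path stored with the best final point.

Let $\val^{\pm}(P)$ be the value of $P$ when $\xi_e$ is replaced by $\xi_e\pm\eps\one$ for all $e\notin D$. By monotonicity and induction along $P$, the rounded-up value of $P$ lies between $\val(P)$ and $\val^+(P)$. Its rounded-down value lies between $\val^-(P)$ and $\val(P)$. So the estimator is valid, and
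\begin{equation}\label{eq:sandwich}
U(D)\le\max_P\val^+(P),\qquad U(D,e)\le\max_{P\not\ni e}\val^+(P),\qquad \val(Q(D))\ge\max_{P\supseteq D}\val^-(P).
\end{equation}

Next we extract one uniform variable from each $\xi_e$. Generate each coordinate by choosing a uniform point under the graph of its density. Given the height of this point, the coordinate is uniform on an interval, by unimodality. Since heights are at most $\phi$, the coordinate is within $\lambda$ of the left end of its interval with probability at most $\phi\lambda$.

Condition on all heights, and on the line $\xi_e+\R\one$ for each $e$. Then $\xi_e$ is uniform on a chord of a box. That is, $\xi_e=\xi_e^0+\tau_e\ell_e\one$, where $\xi^0_e$ and $\ell_e$ are fixed and $\tau$ is uniform in $[0,1]^E$. Take $\lambda=\delta/(2km\phi)$. With probability at least $1-\delta/2$, every $\ell_e$ is at least $\lambda$.

Apply Lemma~\ref{lem:iso} to $F=\OPT$ and $F_e=\OPT_e$, viewed as functions of $\tau\in\R^E$. For some $N=(m/\delta)^{O(1)}$, its conclusion holds with probability at least $1-\delta/2$.

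Suppose that both events occur. We show that every $\eps\le\lambda/N$ is decisive. Let $D$ be contained in all optimal paths, and put $S=E\setminus D$. In case (a) of the lemma, \eqref{eq:sandwich} gives
\[
U(D,e)\le F_e(\tau+\one_S/N)<\OPT .
\]
In case (b), it gives $U(D)\le F(\tau+\one_S/N)=\OPT$. Moreover, some path has value $\OPT$ at $\tau-\one_S/N$. That path is optimal at $\tau$, so it contains $D$. By \eqref{eq:sandwich}, $\val(Q(D))\ge\OPT\ge U(D)$.

The theorem now follows from Lemma~\ref{lem:outer} and Observation~\ref{obs:lists}.
\end{proof}

\section{Algorithm for GPP with Linear Weights}\label{sec:linear}

We now turn to linear weights. Here there is no order to preserve, states can be exponentially large, and large terms can cancel. Convexity will take the place of monotonicity.

\begin{theorem}\label{thm:linear}
In the linear model, there is an algorithm that returns only optimal paths and, for every $\delta$, stops within $(kmR\phi/\delta)^{O(k)}$ steps with probability at least $1-\delta$.
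\end{theorem}

We use the maximum norm, and scale $L$ so that $\norm L=1$. Write $\hat x=(x,1)$ and $W_e=(A_e\mid b_e)$, so that $w_e(x)=W_e\hat x$. Put $\rho=(k+1)^2R$. Then $|y\cdot W_ez|\le\rho\norm y\norm z$ for all $y\in\R^k$ and $z\in\R^{k+1}$.

Let $e$ be an edge of a path $Q$. Let $x_e(Q)$ be the state in which $Q$ enters $e$. The edges after $e$, followed by $L$, compute a function $z\mapsto y_e(Q)\cdot z+\beta$. Thus
\[
\val(Q)=y_e(Q)\cdot W_e\,\hat x_e(Q)+\beta .
\]
The \emph{sensitivity} of $Q$ at $e$ is $\sigma_e(Q)=\norm{y_e(Q)}\,\norm{\hat x_e(Q)}$. Changing a suitable entry of $W_e$ by $\alpha$, in a suitable direction, increases $\val(Q)$ by exactly $\alpha\sigma_e(Q)$.

\begin{fact}\label{fact:convex}
Let $\psi:\R\to\R$ be convex and $c\in\R$. The set of $\tau$ with $\psi(\tau)\le c<\max\{\psi(\tau-\alpha),\psi(\tau+\alpha)\}$ has measure at most $2\alpha$, because $\{\psi\le c\}$ is an interval.
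\end{fact}

\begin{lemma}[Linear isolation]\label{lem:liniso}
There are an integer $B$ and a number $0<\alpha\le1$, with $B,1/\alpha\le(kmR\phi/\delta)^{O(1)}$, such that the following hold with probability at least $1-\delta$.
\begin{enumerate}[label=(\roman*)]
\item All the numbers $\norm{\hat x_e(Q)}$, $\norm{y_e(Q)}$, and $|\val(P)-\val(Q)|$ for $P\ne Q$, lie in $[2^{-B},2^B]$.
\item For every path $Q$ and every $e\in Q$,
\[
\alpha\,\sigma_e(Q)\le(\OPT-\OPT_e)+(\OPT-\val(Q)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) These numbers are always at most $2\rho^{m+1}$, and $\norm{\hat x_e(Q)}\ge1$. Fix $i$ with $|L_i|=1$. If $e'$ follows $e$ on $Q$, then $y_e(Q)_i$ is an affine function of $(A_{e'})_{ii}$ with slope $y_{e'}(Q)_i$. If $P\ne Q$, choose $e\in Q\setminus P$. Then $\val(Q)-\val(P)$ is an affine function of $(b_e)_i$ with slope $y_e(Q)_i$.

This lists at most $2\cdot4^m$ affine functions. Each is smaller in absolute value than $\zeta$ times its absolute slope with probability at most $2\phi\zeta$. Take $\zeta=\delta/(8\phi\cdot4^m)$. With probability at least $1-\delta/2$, none of these events occurs. Working backwards from the last edge of $Q$, we then get $|y_e(Q)_i|\ge\zeta^{m-1}$ and $|\val(P)-\val(Q)|\ge\zeta^m$. Let $B$ be the least integer with $2^B\ge\max\{\zeta^{-m},2\rho^{m+1}\}$.

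(ii) We may assume that $\OPT_e$ is finite. Let $\tau$ be an entry of $W_e$, and fix all other entries. The function
\[
\psi(\tau)=\max_{Q\ni e}\val(Q)-\OPT_e
\]
is convex. Apply Fact~\ref{fact:convex} to the $2B+2$ levels $c=0$ and $c=2^j$ with $|j|\le B$. Do this for each of the $mk(k+1)$ entries, with
\[
\alpha=\frac{\delta}{8\phi\,mk(k+1)(B+1)} .
\]
With probability at least $1-\delta/2$, no entry lies in any of its exceptional sets.

Assume this and (i), so that $2^{-B}\le|\psi(\tau)|\le2^B$. If $\psi(\tau)<0$, use the level $0$. If $\psi(\tau)>0$, use the power of two in $[\psi(\tau),2\psi(\tau))$. In both cases,
\[
\psi(\tau\pm\alpha)\le2\max\{\psi(\tau),0\}=2(\OPT-\OPT_e).
\]
For a suitable entry and sign, the left side is at least $\val(Q)+\alpha\sigma_e(Q)-\OPT_e$. This is (ii).
\end{proof}

Rounding to a fixed grid would create errors in directions that the lemma does not control. Instead, we move a point only along differences of points of comparable size. The construction is an outer version of the $\eps$-kernels of \cite{AHV04}.

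\begin{lemma}\label{lem:cover}
Given a finite set $X\subseteq\R^k$ and $0<\eps\le1$, one can compute a set $X'$ of at most $(4k/\eps+3)^k$ points such that $X\subseteq\conv X'$, and every point of $X'$ has the form
\[
x+\eps(z-z')\qquad\text{with } x\in X \text{ and } z,z'\in\conv X .
\]
The number of steps is polynomial in $|X|$, $2^k$ and $\log(1/\eps)$. We call $X'$ the \emph{cover} of $X$.
\end{lemma}

\begin{proof}
Awerbuch and Kleinberg \cite{AK08} showed that, given finitely many vectors, one can find among them in polynomial time a basis of their span in which all the vectors have coefficients in $[-2,2]$. Fix $p_0\in X$, and let $p_1-p_0,\dots,p_d-p_0$ be such a basis for $X-p_0$.

Take the grid of spacing $\eps/k$ in these coordinates. For each $x\in X$, put the corners of a cell containing $x$ into $X'$. Such a corner equals $x+\sum_i\mu_i(p_i-p_0)$ with $\sum_i|\mu_i|\le\eps$. The set $\conv X-\conv X$ is convex and contains $0$ and every $\pm(p_i-p_0)$. So the corner has the required form.
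\end{proof}

We can now define the estimator. An edge $e=(u,v)$ outside $D$ splits $X_u$ into \emph{shells} according to $\lfloor\log_2\norm{\hat x}\rfloor$. It replaces each shell by its cover and applies $w_e$. By induction, $\conv X_v$ contains every state that a path of $H$ reaches at $v$, so the estimates are valid. Let $Q(D)$ be any path containing $D$.

Taking a cover multiplies the largest norm $\norm{\hat x}$ by at most $5$. So there are $O(m\log(2kR))$ shells, and each edge outside $D$ sends $O(m\log(2kR))\,(4k/\eps+3)^k$ points. The next lemma shows that the errors do not compound.

\begin{lemma}\label{lem:accuracy}
Let $\theta\in\R$ and $0<a\le1$. Suppose that every $s$-$t$ path $Q$ of $H$ satisfies $\val(Q)<\theta$, and $a\,\sigma_e(Q)\le\theta-\val(Q)$ for all $e\in Q\setminus D$. If $\eps\le a/(28m\rho)$, then the estimate computed on $H$ is less than $\theta$.
\end{lemma}

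\begin{proof}
Let $\Pi$ be a $v$-$t$ path of $H$, started in the state $x$. Let $d_\Pi(x)$ be $\theta$ minus its value. Let $S_\Pi(x)$ be its largest sensitivity at an edge outside $D$, or $0$ if there is no such edge. Then $d_\Pi$ is affine, and $S_\Pi(x)$ is a seminorm of $\hat x$. Say that $x$ is \emph{$c$-safe for $\Pi$} if
\[
d_\Pi(x)>0\qquad\text{and}\qquad d_\Pi(x)\ge c\,S_\Pi(x).
\]
For $c\ge0$, the $c$-safe points form a convex set.

We claim that every point in the list of vertex number $v$ is $(a-14\eps\rho v)$-safe for every $v$-$t$ path. Since $v\le m$, these constants are at least $a/2$. At $s$ the claim is the hypothesis, and at $t$ it implies the lemma.

If $x$ is $c$-safe for a path that begins with $e$, then $w_e(x)$ is $c$-safe for the rest of that path. So only the covers need attention. Let $\Pi$ begin with $e\notin D$, and drop the subscript $\Pi$. Consider a shell of $c$-safe points, where $a/2\le c\le1$, and a point $x'=x+\eps(z-z')$ of its cover. Then $z$ and $z'$ are $c$-safe, and $\norm{\hat z},\norm{\hat z'}\le2\norm{\hat x}$. Put $\mu=\rho/c\ge1$. With $y=y_e(\Pi)$,
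\[
|d(z)-d(x)|=|y\cdot W_e(\hat z-\hat x)|\le3\rho\norm y\norm{\hat x}\le3\rho\,S(x)\le3\mu\,d(x).
\]
The same holds for $z'$. Therefore
\begin{align*}
d(x')&=d(x)+\eps\,(d(z)-d(z'))\ \ge\ (1-6\eps\mu)\,d(x)\ >\ 0,\\
c\,S(x')&\le d(x)+\eps\,d(z)+\eps\,d(z')\ \le\ (1+8\eps\mu)\,d(x).
\end{align*}
Hence $d(x')\ge(1-14\eps\mu)\,c\,S(x')=(c-14\eps\rho)\,S(x')$. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Assume the conclusions of Lemma~\ref{lem:liniso}. By (i), there is a unique optimal path $P^*$. We show that every $\eps\le\alpha/(112m\rho)$ is decisive. Let $D\subseteq P^*$.

If $D=P^*$, no cover is taken, and condition (b) of Definition~\ref{def:decisive} holds. Otherwise, choose $e^*\notin D$ to maximize $\gamma=\OPT-\OPT_{e^*}$. Then $\gamma>0$. If $\gamma=\infty$, no path avoids $e^*$, and $U(D,e^*)=-\infty$.

If $\gamma$ is finite, put $\theta=\OPT-\gamma/2$. Every path $Q$ that avoids $e^*$ has $\theta-\val(Q)\ge\gamma/2$. For $e\in Q\setminus D$, part (ii) gives
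\[
\alpha\,\sigma_e(Q)\le\gamma+\OPT-\val(Q)=\tfrac32\gamma+(\theta-\val(Q))\le4(\theta-\val(Q)).
\]
Lemma~\ref{lem:accuracy} with $a=\alpha/4$ yields $U(D,e^*)<\theta<\OPT$. So condition (a) holds. Lemma~\ref{lem:outer} and Observation~\ref{obs:lists} complete the proof.
\end{proof}

\section{Upper Bounds for PGPP with Linear Weights}\label{sec:upper}

In this section, we construct small tables. A \emph{partial table} may decline a query, but every path that it returns must be optimal.

\begin{theorem}\label{thm:table}
In the linear model, one can build a partial table in $(kmR\phi/\delta)^{O(k)}$ steps such that each fixed query $x_0\in[-R,R]^k$ is answered with probability at least $1-\delta$ over the weights. A lookup reads $k+1$ entries.
\end{theorem}

We first show that the optimal path is locally constant.

\begin{lemma}\label{lem:stable}
There is $\eta\ge(kmR\phi/\delta)^{-O(1)}$ such that, for each $x_0\in[-R,R]^k$, with probability at least $1-2\delta$, a single path is the unique optimum for all initial values within distance $\eta$ of $x_0$.
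\end{lemma}

\begin{proof}
Take $\alpha$ and $B$ from Lemma~\ref{lem:liniso}. Let $f$ be an edge leaving $s$, let $\tau$ be an entry of $W_f$, and fix all other entries. Then $\OPT(\tau)$ is convex. For an edge $e$ and integers $|i|,|j|\le B$, let $Z$ be the set of $\tau\in[-R,R]$ at which some optimal path $P$ contains $e$ and satisfies
\[
2^i\le\norm{\hat x_e(P)}<2^{i+1},\qquad 2^j\le\norm{y_e(P)}<2^{j+1}.
\]

Let $\tau,\tau'\in Z$, with optimal paths $P,P'$. The part of $P'$ after $e$ computes a function $z\mapsto y'\cdot z+\beta'$, which does not depend on $W_f$. We have $\OPT(\tau')\le\beta'+4\rho2^{i+j}$. Following $P$ through $e$ and then switching to $P'$ shows that $\OPT(\tau)\ge\beta'-4\rho2^{i+j}$. So the number $c=\sup_Z\OPT$ satisfies
\[
\OPT(\tau)\le c\le\OPT(\tau)+8\rho\,\sigma_e(P).
\]

Apply Fact~\ref{fact:convex} at this level $c$, with a step $\alpha'$, for every choice of the entry and of $e,i,j$ with $Z\neq\emptyset$. There are at most $m^2k(k+1)(2B+1)^2$ choices. So we can take $\alpha'\ge(kmR\phi/\delta)^{-O(1)}$ with total failure probability at most $\delta$.

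Assume that there is no failure and that the conclusions of Lemma~\ref{lem:liniso} hold. Let $P^*$ be the optimal path. For each $e\in P^*$, changing an entry of an edge leaving $s$ by $\pm\alpha'$ raises $\OPT$ by at most $8\rho\,\sigma_e(P^*)$. Write $\sigma(Q)$ for the sensitivity of a path $Q$ at its first edge. It follows that
\begin{equation}\label{eq:first}
\alpha'\sigma(Q)\le\OPT-\val(Q)+8\rho\,\sigma_e(P^*)\qquad\text{for all $Q$ and all $e\in P^*$.}
\end{equation}

Let $Q\ne P^*$ and $\Delta=\OPT-\val(Q)>0$. Choose $e\in P^*\setminus Q$. Lemma~\ref{lem:liniso}(ii) gives $\alpha\sigma_e(P^*)\le\OPT-\OPT_e\le\Delta$. By \eqref{eq:first}, both $\sigma(Q)$ and $\sigma(P^*)$ are at most $9\rho\Delta/(\alpha\alpha')$. Moving $x_0$ by at most $\eta$ changes the value of a path by at most $\rho\eta$ times its sensitivity at the first edge. So $P^*$ remains strictly better than $Q$ for $\eta=\alpha\alpha'/(20\rho^2)$.
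\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Take $\eta$ from Lemma~\ref{lem:stable}, with $\delta/4$ in place of $\delta$. Divide $[-R,R]^k$ into $\lceil 2R/\eta\rceil^k$ equal cubes. At each grid point, run the algorithm of Theorem~\ref{thm:linear} for the number of steps that corresponds to failure probability $\delta/(2k+2)$. Store its answer if it stops.

A query $x_0$ is a convex combination of $k+1$ corners of its cube. These corners are found by sorting the coordinates of $x_0$ relative to the cube. If they all store the same path, return it. Path values are affine in the initial value, so this path is optimal at $x_0$. The lookup declines only if the conclusion of Lemma~\ref{lem:stable} fails or one of the $k+1$ runs does not stop. This has probability at most $\delta$.
\end{proof}

For scalar weights, no query needs to be declined.

\begin{theorem}\label{thm:scalar}
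In the linear model with $k=1$, the optimal value, as a function of $x_0\in[-R,R]$, has $O(m^3\phi R\log(2R))$ linear pieces in expectation.
\end{theorem}

\begin{proof}
Consider the largest and smallest states at each vertex, as functions of $x_0$. They are piecewise linear, convex and concave respectively, and bounded in absolute value by $\rho^{m+1}$. In particular, each has at most two monotone parts.

Call $x_0$ a \emph{tie} if $w_e(X(x_0))=w_{e'}(\tilde X(x_0))$, where $e,e'$ are distinct edges with the same head, and $X,\tilde X$ are among these functions at their tails. If $x_0$ is not a tie, induction in topological order shows that all the functions are linear near $x_0$. So it suffices to count ties.

There are $O(m^2)$ choices of $e,e',X,\tilde X$. Fix one, and write $w_e(x)=ax+b$ and $Y=w_{e'}(\tilde X)$. The functions $X$ and $Y$ are independent of $(a,b)$. We use the change of variables formula. If $u$ has density at most $\phi$ on $[-R,R]$, then $g(x_0)=u$ has at most $\phi\int_{|g|\le R}|g'|$ solutions in expectation, on any fixed domain.

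Where $|X|\le1$, a tie solves $Y-aX=b$, and has $|Y|\le2R$. The expected number of these ties is at most
\[
\phi\int_{|X|\le1,\ |Y|\le2R}\bigl(|Y'|+R|X'|\bigr)=O(\phi R).
\]
Where $|X|>1$, a tie solves $Z/X=a$, with $Z=Y-b$. The expected number of these ties is at most
\[
\phi\int_{|X|>1,\ |Z|\le R|X|}\frac{|Z'|+R|X'|}{|X|}
\ \le\ \phi R\int\left(\frac{|Z'|}{\max\{R,|Z|\}}+\frac{|X'|}{\max\{1,|X|\}}\right).
\]
Integrating over each monotone part gives $O(\phi Rm\log(2R))$.
\end{proof}

\section{Lower Bound for Non-Scalar PGPP with Linear Weights}\label{sec:lower}

In this section, we show that Theorem~\ref{thm:scalar} fails for $k=2$. Thus Theorem~\ref{thm:table} cannot be improved to a table that lists an optimal path for every query. As in the lower bound for nonlinear scalar weights in \cite{GVCR21}, we find a query for each path by following the path backwards.

\begin{theorem}\label{thm:lower}
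Let $k=2$ and $L=(0,1)$. In $G_n$, label the two edges of each step by $d=1$ and $d=-1$, and give them the weights
\[
g_d(z,c)=\bigl(4(z-2d),\ 30(c+dz-2)\bigr).
\]
Change each of the six coefficients of each edge by an arbitrary amount of at most $1/20$. Then each of the $2^n$ paths is the unique optimum for some $x_0\in[-3,3]^2$.
\end{theorem}

\begin{proof}
A perturbed weight is invertible, since its determinant is positive. It differs from $g_d(x)$ by an error of norm at most $0.15\norm{\hat x}$. Let
\[
\mathcal B=[-3,3]^2,\qquad\mathcal C=\{(z,c):c\le-2|z|-10\}.
\]
We make three observations.

First, suppose that an edge labelled $d$ maps $x=(z,c)$ into $\mathcal B$, with an error of norm $r$. We have $g_d^{-1}(z',c')=(2d+z'/4,\ c'/30-dz'/4)$. Therefore $|z-2d|\le(3+r)/4$ and $|c|\le(3+r)/3$. So $r\le0.15(3+r)$, which gives $r<1$. Hence $x\in\mathcal B$ and $dz\ge1$.

Second, the parallel edge labelled $-d$ maps this $x$ into $\mathcal C$. Its error is also less than $1$. So the first coordinate of the image has absolute value at most $21$, and the second coordinate is at most $3+2-60dz\le-55$.

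Third, every edge maps $\mathcal C$ into $\mathcal C$. Let $(z,-a)\in\mathcal C$, so that $a\ge10$ and $|z|\le a/2-5$. The error is at most $0.15a$. The image $(z',c')$ has $|z'|\le3a$ and $c'\le-14a$, and so it lies in $\mathcal C$.

Now fix a path $P$, and let $x_0$ be the initial value that $P$ maps to $(0,0)$. By the first observation, all states along $P$ lie in $\mathcal B$. Any other path enters $\mathcal C$ when it first leaves $P$, and it stays there. Its value is negative, whereas $\val(P)=0$.
\end{proof}

\section{Hardness of GPP with Black-Box Weights}\label{sec:hard}

In this section, we show that Theorem~\ref{thm:fifo} needs both its exponent and its monotonicity assumption. The bounds are unconditional and allow randomized algorithms.

\begin{theorem}
Consider algorithms that find an optimal path with probability at least $1/2$ on every instance, where the noise coordinates are uniform in $[0,1]$.
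\begin{enumerate}[label=(\roman*)]
\item Let $k,q\ge2$. In the FIFO model with $m=(k-1)q$ and $R=k^2q$, they need $\Omega(q^{k-1})$ steps.
\item If $\Lambda$ need not be monotone, they need $\Omega(2^n)$ steps for $k=1$, $m=2n$ and $R=n$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts $x_0=0$, and the maps $f_e$ are translations clipped to $[-R,R]^k$. The clipping does not affect any path.

(i) Take $k-1$ bundles in series, each with $q$ parallel edges. Edge $j\in\{0,\dots,q-1\}$ of bundle $i$ adds $kj$ to coordinate $i$ and subtracts $kj$ from coordinate $k$. The total noise in each coordinate lies in $[0,k-1]$. So the final state $x$ of the path $(j_1,\dots,j_{k-1})$ satisfies
\[
\lfloor x/k\rfloor=(j_1,\dots,j_{k-1},-j_1-\dots-j_{k-1}).
\]
Choose one of these $q^{k-1}$ vectors uniformly, and call it $a$. Let $\Lambda(x)=\sum_i\lfloor x_i/k\rfloor$, plus $1/2$ if $\lfloor x/k\rfloor=a$. This function is nondecreasing, and the path of $a$ is the unique optimum. Each call to $\Lambda$ tests at most one candidate for $a$. Hence $T$ calls succeed with probability at most $(T+1)/q^{k-1}$.

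(ii) Take $G_n$ with zero translations. The $2^n$ final states are almost surely distinct. Choose $\omega>0$ so that, with probability at least $3/4$, they lie in distinct intervals $[j\omega,(j+1)\omega)$. Let $\Lambda$ be constant on each interval, with independent uniform values in $[0,1]$. When the intervals are distinct, the path values are independent and identically distributed. Hence $T$ calls succeed with probability at most $1/4+(T+1)/2^n$.

In both parts $\Lambda$ is independent of the noise, so averaging gives a fixed hard instance for each algorithm.
\end{proof}

\section{Conclusion \& Discussion}

Under the perturbations of Definitions~\ref{def:fifo} and~\ref{def:linear}, GPP with FIFO or linear weights has polynomial smoothed complexity in every fixed dimension. This holds even though Pareto sets and complete tables can remain exponential. Lemma~\ref{lem:iso} and Algorithm~\ref{alg:main} apply to any family of sets, so they may be useful for other problems with monotone, non-additive objectives.

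Three questions remain. The first is whether polynomial \emph{expected} time is possible, as it is for additive weights. The second is whether Theorem~\ref{thm:linear} holds when zero coefficients are left unperturbed. The third concerns graphs in which many edges share one perturbed weight function, as in switched linear systems. Our proofs use the independence of different edges throughout.

\end{document}
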